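# Envy-Freeness under Non-Additive Externalities: Non-Existence for Divisible Resources and Query Lower Bounds for Indivisible Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fair division when an agent's value depends on the entire allocation and need not be additive. An agent envies another if she would gain from exchanging bundles with her. We show that for three or more agents, a cake may admit no complete envy-free division, even if arbitrary measurable pieces are allowed and the valuations are monotone and Lipschitz continuous. For $m$ indivisible items and any fixed number $n\ge5$ of agents, we show that no deterministic algorithm with polynomially many value queries guarantees envy-freeness up to $m^{1-\varepsilon}$ items, for any $\varepsilon>0$. Randomized algorithms with polynomially many queries in polylogarithmically many rounds cannot guarantee envy-freeness up to $m^{1/2-\varepsilon}$ items. Both exponents are optimal.

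## 1 Introduction

The basic guarantees for envy-freeness do not depend on additivity. A cake has an envy-free division whenever the agents' preferences are continuous and nobody prefers an empty piece (Stromquist 1980; Woodall 1980). For indivisible items with monotone valuations, an allocation that is *envy-free up to one item (EF1)* can be found with polynomially many value queries (Lipton et al. 2004).

These results assume that an agent does not care who holds the other bundles. This assumption often fails. For instance, a firm's value for a set of licenses depends on which competitor obtains the remaining ones. In the presence of such *externalities*, an agent is said to envy another if she prefers the allocation in which their two bundles are exchanged (Velez 2016).

Additive externalities are by now well understood. Envy-free cake divisions exist (Brânzei, Procaccia, and Zhang 2013). Aziz et al. (2023) defined envy-freeness up to $k$ items (EF$k$) in this setting, and Connor et al. (2026) showed that $k=\Theta(\sqrt n)$ is optimal for $n$ agents and attainable in deterministic polynomial time.

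Thus, neither non-additivity nor externalities alone prevent strong guarantees. Aziz et al. (2023) closed their paper by asking whether the guarantees for non-additive valuations survive when externalities are added. We show that the two guarantees above do not, already for a constant number of agents. All of our negative results use monotone valuations with bounded marginal values, nonnegative externalities, and no chores.

First, we prove that for every $n\ge3$ there is a cake instance with no complete envy-free division, with no restriction on the number or shape of the pieces (Theorem 5.1). The threshold is exact, since one cut suffices for two agents with continuous valuations. For $m$ items on a line, it follows that allocations with a bounded number of cuts may require the removal of $\Omega(m)$ items (Corollary 5.4).

Second, for fixed $n\ge5$, we show that for any list of $Q$ complete allocations there is an instance in which no member of the list is EF$k$ with $k=m/(\log Q)^{O(1)}$ (Theorem 6.3).

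Third, for fixed $n\ge5$, we show that a deterministic algorithm with $Q$ value queries cannot guarantee EF$k$ with $k=m/2^{O(\sqrt{\log Q})}$ (Theorem 6.4). With polynomially many queries, the best guarantee is therefore $m^{1-o(1)}$ items, whereas every allocation is EF$m$. This holds even if only two agents have externalities.

Finally, for fixed $n\ge5$, a uniformly random allocation is likely to be envy-free up to $O(\sqrt m)$ items. We show that randomized algorithms with polynomially many queries in polylogarithmically many rounds improve on this by at most a polylogarithmic factor (Theorem 6.6).

Our lower bounds for indivisible items concern algorithms and restricted families of allocations. They do not rule out the existence of unrestricted EF$k$ allocations with $k$ depending only on $n$.

## 2 Related Work

Velez (2016) introduced the swap-based notion of envy in a model with indivisible goods and money. Brânzei, Procaccia, and Zhang (2013) studied it for cake cutting with additive externalities. For indivisible items with additive externalities, Aziz et al. (2023) obtained EF1 allocations for two agents and for a class of binary three-agent instances, and Deligkas et al. (2024) studied the complexity of the existence problem. The bound of Connor et al. (2026) does not depend on the number of items.

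Without externalities, several guarantees for non-additive valuations are obtained by rounding a continuous division with few cuts. Examples are the connected allocations of Bilò et al. (2022) and the discrepancy bounds of Hollender et al. (2025) and Dupré la Tour and Fujii (2025). Theorem 5.1 shows that under externalities the continuous division may not exist.

The closest work in terms of technique is that of Avvakumov and Karasev (2021); see also Avvakumov and Kudrya (2019). They showed that an equivariant self-map of degree zero of a sphere yields equivariant maps to that sphere from all compact free spaces. They used such maps to construct instances with no envy-free division into connected pieces, when $n$ is not a prime power and agents may prefer an empty piece. Lemma 5.3 adapts their iteration to a non-compact space. In our setting, the failure occurs for every $n\ge3$, for arbitrary pieces, and for agents who always want more cake.

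Section 6 uses an action of the alternating group $A_5$ found by Floyd and Richardson (1959) and studied further by Oliver and Segev (2002). It also uses Matoušek's version of Bourgain's embedding theorem (Bourgain 1985; Matoušek 2002). Revealing one layer of randomness per round, as in Theorem 6.6, is a standard device in lower bounds on adaptivity (e.g., Balkanski and Singer 2018).

## 3 Model

Let $N=\{1,\dots,n\}$ be the set of agents. The resource $A$ is either a set of $m$ indivisible items or the cake $[0,1]$. We write $|S|$ for the cardinality or the Lebesgue measure of $S\subseteq A$, respectively. Pieces of cake are measurable, and we identify pieces that differ by a null set.

An *allocation* is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of disjoint subsets of $A$. It is *complete* if the subsets cover $A$. The set $\Pi$ of all allocations, complete or not, carries the metric
$$d(\pi,\lambda)=\sum_{i\in N}|\pi_i\,\triangle\,\lambda_i|.$$
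A permutation $\sigma$ of the agents acts on $\Pi$ by $(\sigma\pi)_{\sigma(i)}=\pi_i$, and this action preserves $d$. We write $S_r$ for the group of permutations of the first $r$ agents, and $\pi^{i\leftrightarrow j}$ for the result of exchanging the bundles of $i$ and $j$.

Agent $i$ has a valuation $V_i:\Pi\to\mathbb R$. Her *envy* towards agent $j$ is
$$E_{ij}(\pi)=V_i(\pi^{i\leftrightarrow j})-V_i(\pi).$$

**Definition 3.1 (EF and EF$k$; Velez 2016; Aziz et al. 2023).** An allocation $\pi$ is *envy-free (EF)* if $E_{ij}(\pi)\le0$ for all $i,j$. An allocation $\pi$ of items is *EF$k$* if, for all $i,j$, one can remove at most $k$ items from the bundles of $\pi$ to obtain an allocation $\lambda$ with $E_{ij}(\lambda)\le0$.

The removed items may belong to any agents, which only strengthens our lower bounds. These bounds hold within the following class of valuations.

**Definition 3.2 (Regular Valuations).** A valuation $V_i$ is *regular* if it is zero on the empty allocation and, for every allocation and every unallocated set $S$:

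1. giving $S$ to agent $i$ increases $V_i$ by an amount in $[2|S|,4|S|]$;
2. giving $S$ to another agent increases $V_i$ by an amount in $[0,2|S|]$.

An instance is regular if all of its valuations are.

A regular valuation is monotone and $4$-Lipschitz, and its agent always weakly prefers receiving a set to seeing someone else receive it. We call agent $i$ *plain* if $V_i(\pi)=2|\pi_i|$. This valuation is regular, additive, and free of externalities. The other agents in our constructions have valuations
$$V_i(\pi)=W_i(\pi)+2|\pi_i|+\sum_{j\in N}|\pi_j|, \tag{1}$$
where $W_i$ is $1$-Lipschitz and zero on the empty allocation. These are also regular. Setting $W_i=0$ for plain agents, we have in both cases
$$E_{ij}(\pi)=W_i(\pi^{i\leftrightarrow j})-W_i(\pi)+2\big(|\pi_j|-|\pi_i|\big). \tag{2}$$
Note that the last term cancels when we add up envies along a cycle of agents. Note also that in a regular instance, every EF$k$ allocation satisfies $E_{ij}(\pi)\le4k$ for all $i,j$.

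A *value query* names an allocation $\pi\in\Pi$ and returns $V_1(\pi),\dots,V_n(\pi)$. An algorithm must output a complete allocation, and only its queries are limited. We write $\log$ for the logarithm to base two.

## 4 Two Agents

In this section, we observe that the cut-and-choose approach of Aziz et al. (2023) yields EF1 without additivity.

**Proposition 4.1.** *Let $n=2$. A cake with continuous valuations has a complete EF allocation with one cut. For items with arbitrary valuations, a complete EF1 allocation can be found with $O(\log m)$ value queries.*

*Proof.* Write $E=E_{12}$, and note that $E(\pi^{1\leftrightarrow2})=-E(\pi)$. For the cake, let $\pi^t=([0,t],(t,1])$. Since $E(\pi^0)=-E(\pi^1)$, some $t$ satisfies $E(\pi^t)=0$. Agent 2 chooses between $\pi^t$ and its swap.

For items, let $\pi^t$ give the first $t$ items to agent 1 and the rest to agent 2. Binary search finds $t$ with $E(\pi^{t-1})E(\pi^t)\le0$. Removing item $t$ from either allocation gives the same allocation $\lambda$, and some $\pi\in\{\pi^{t-1},\pi^t\}$ satisfies $E(\pi)E(\lambda)\le0$. Hence both $\pi$ and its swap are EF1 for agent 1, and agent 2 chooses between them. ∎

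## 5 Three Agents

In this section, we show that from three agents on, divisibility no longer ensures envy-freeness.

**Theorem 5.1.** *For every $n\ge3$, there is a regular cake instance in which agents $4,\dots,n$ are plain and the empty allocation is the only EF allocation.*

We first outline the proof. We label each allocation with a point of a sphere, in such a way that permuting the bundles moves the label according to a fixed action of $S_3$. We then turn labels into valuations so that every label causes envy. Labelings of this kind are often ruled out by theorems of Borsuk–Ulam type. Ours exists because the sphere has a symmetric self-map of degree zero.

Let $\omega=e^{2\pi\mathrm i/3}$. The group $S_3$ acts on pairs $(z,w)\in\mathbb C^2$ as follows. On $z$, a permutation $\sigma$ acts by the rotation or reflection that sends $\omega^j$ to $\omega^{\sigma(j)}$ for $j=1,2,3$. On $w$, it acts by multiplication by its sign. In particular, the transposition $\tau_j$ that fixes agent $j$ acts by
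$$\tau_j(z,w)=(\omega^{2j}\bar z,\,-w).$$
Let $\Sigma$ be the unit sphere of $\mathbb C^2$. A map is *equivariant* if it commutes with the group action.

**Lemma 5.2.** *There is a smooth equivariant map $\Phi:\Sigma\to\Sigma$ of degree zero.*

*Proof.* Define
$$P_1=|w|^2z+\big(|z|^2-|w|^2\big)\bar z^{\,2},\qquad P_2=w\big(w^2-|z|^2\big).$$
The map $(P_1,P_2)$ commutes with $(z,w)\mapsto(\omega z,w)$ and with $(z,w)\mapsto(\bar z,-w)$, so it is equivariant.

On $\Sigma$, the function $P_2$ vanishes exactly on the three circles $w=0$ and $w=\pm|z|$, and $z\neq0$ on each of them. On the first circle $P_1=\bar z^2$, and on the other two $P_1=z/2$. Hence $\Phi=(P_1,P_2)/\|(P_1,P_2)\|$ is well defined, smooth, and equivariant.

To compute the degree, we use the coordinates $\theta=\arg z$ and $v=w/|z|$ on the connected set $\{z\ne0\}$, in both the domain and the target. The point $(z,w)=(1,0)$ has four preimages, namely
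$$(\theta,v)=(0,0),\quad(\pi,0),\quad(0,1),\quad(0,-1).$$
Near these points, $\Phi$ is given by $\big(\arg P_1,\ \beta\cdot(v^3-v)\big)$, where $\beta=|z|^3/|P_1|>0$.

At each preimage, the second coordinate has derivative zero in $\theta$. Its derivative in $v$ is multiplication by the nonzero number $\beta(3v^2-1)$, which preserves the orientation of $\mathbb C$. The Jacobian therefore has the sign of $\partial_\theta\arg P_1$. This derivative equals $-2$ at the first two preimages and $1$ at the last two. The degree is thus $-1-1+1+1=0$. ∎

Let $\Pi^+$ be the set of allocations in which agents 1, 2, and 3 all receive pieces of positive measure.

**Lemma 5.3.** *There is an equivariant $2$-Lipschitz map $F:\Pi\to\mathbb C^2$ that is nonzero exactly on $\Pi^+$.*

*Proof.* By Hopf's degree theorem (Milnor 1965), a smooth self-map of a sphere of degree zero is smoothly homotopic to a constant. Hence there is a Lipschitz map $H:\Sigma\times[0,1]\to\Sigma$ such that $H(\cdot,0)=\Phi$ and $H(\cdot,1)$ is constant.

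We first construct a locally Lipschitz equivariant map $F_0:\Pi^+\to\Sigma$. The space $\Pi^+$ is separable, and $S_3$ acts freely on it. Choose a dense sequence $c_1,c_2,\dots$ in $\Pi^+$, and let
$$r_j=\tfrac14\min_{g\in S_3\setminus\{\mathrm{id}\}}d(c_j,gc_j)>0.$$
Since this minimum depends continuously on $c_j$, the open balls $B(c_j,r_j)$ cover $\Pi^+$. Let $t_j(\pi)$ be $2-d(\pi,c_j)/r_j$, truncated to $[0,1]$. By the choice of $r_j$, at most one $g\in S_3$ satisfies $t_j(g^{-1}\pi)>0$.

For $\pi\in\Pi^+$ and $y\in\Sigma$, define
$$K_j^\pi(y)=\Phi(y)+\sum_{g\in S_3}\Big(g\,H\big(g^{-1}y,\ t_j(g^{-1}\pi)\big)-\Phi(y)\Big).$$
A summand with $t_j(g^{-1}\pi)=0$ vanishes because $\Phi$ is equivariant. At most one summand remains, so $K_j^\pi(y)\in\Sigma$. The formula also shows the following:

- $K_j^\pi(y)$ is Lipschitz in $(\pi,y)$;
- $K_j^{g\pi}(gy)=gK_j^\pi(y)$ for all $g\in S_3$;
- if $\pi\in B(c_j,r_j)$, then $K_j^\pi$ is a constant map.

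Now let
$$F_0(\pi)=K_1^\pi\circ K_2^\pi\circ\dots\circ K_J^\pi(y).$$
If $\pi\in B(c_j,r_j)$, the third property shows that this value is the same for all $J\ge j$ and all $y\in\Sigma$, and we take this common value as the definition. By the second property, $F_0$ is equivariant. By the first, it is Lipschitz on each ball $B(c_j,r_j)$ of $\Pi^+$.

It remains to obtain a global Lipschitz bound. Call $r>0$ *admissible* at $\pi\in\Pi^+$ if $r\le\min_{i\le3}|\pi_i|$ and $F_0$ is $(1/r)$-Lipschitz on the open ball $B(\pi,r)$. The first condition ensures that this ball of $\Pi$ lies in $\Pi^+$. Let $\rho(\pi)>0$ be the supremum of the admissible radii, and set $\rho=0$ outside $\Pi^+$.

The function $\rho$ is invariant under $S_3$. If $r$ is admissible at $\pi$ and $d(\pi,\lambda)<r$, then $r-d(\pi,\lambda)$ is admissible at $\lambda$. Hence $\rho$ is $1$-Lipschitz.

Set $F=\rho F_0$ on $\Pi^+$ and $F=0$ elsewhere. Consider $\pi,\lambda$ at distance $\delta$ with $\rho(\lambda)\le\rho(\pi)$. If $\delta\ge\rho(\pi)$, then $\|F(\pi)-F(\lambda)\|\le2\rho(\pi)\le2\delta$. Otherwise $\|F_0(\pi)-F_0(\lambda)\|\le\delta/\rho(\pi)$, and so
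$$\|F(\pi)-F(\lambda)\|\le\rho(\pi)\,\|F_0(\pi)-F_0(\lambda)\|+|\rho(\pi)-\rho(\lambda)|\le2\delta.$$
This proves the lemma. ∎

*Proof of Theorem 5.1.* Write $F(\pi)=(z,w)$ and $u(\pi)=z+w$. For $j\in\{1,2,3\}$, define
$$\ell_j(\pi)=\operatorname{Im}\big(\omega^{-j}u(\pi)\big),\qquad W_j(\pi)=\frac{4\ell_j(\pi)+|u(\pi)|}{15}.$$
The function $u$ is $3$-Lipschitz, so $W_j$ is $1$-Lipschitz. It also vanishes outside $\Pi^+$. Give agents 1, 2, and 3 the valuations (1), and let the other agents be plain.

First consider $\pi\in\Pi^+$. We have $\ell_1+\ell_2+\ell_3=0$, and the equivariance of $F$ gives $\ell_j(\tau_j\pi)=-\ell_j(\pi)$. If $\{i,i',j\}=\{1,2,3\}$, then $15(W_i+W_{i'})=-4\ell_j+2|u|$. By (2),
$$15\big(E_{ii'}(\pi)+E_{i'i}(\pi)\big)=8\ell_j(\pi)+2|u(\tau_j\pi)|-2|u(\pi)|. \tag{3}$$
We show that the right-hand side is positive for some $j$.

- Suppose that $u(\pi)\ne0$. One of the three numbers $\omega^{-j}u(\pi)$ makes an angle of at most $60^\circ$ with the positive imaginary axis. For this $j$ we have $\ell_j(\pi)\ge|u(\pi)|/2$, so the right-hand side is at least $2|u(\pi)|>0$.
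- Suppose that $u(\pi)=0$. Then $w=-z\ne0$, and the right-hand side equals $2|\omega^{2j}\bar z+z|$. The three numbers $\omega^{2j}\bar z+z$ sum to $3z$, so one of them is nonzero.

In both cases, one of the agents $i,i'$ envies the other.

Now consider a nonempty allocation $\pi\notin\Pi^+$. Choose $i\le3$ with $|\pi_i|=0$ and $j$ with $|\pi_j|>0$, taking $j\le3$ if possible. Then $\pi^{i\leftrightarrow j}\notin\Pi^+$ as well, and hence $E_{ij}(\pi)=2|\pi_j|>0$. ∎

If a payment is attached to each bundle and is added to its owner's value, the payments cancel in (3). Monetary transfers therefore cannot make any allocation in $\Pi^+$ envy-free.

We next draw a consequence for items on a line. An allocation has a *cut* wherever two consecutive items have different owners.

**Corollary 5.4.** *For all $n\ge3$ and $c\ge0$, there is $\varepsilon>0$ with the following property. For every $m$, there is a regular instance with $m$ items in which no complete allocation with at most $c$ cuts is EF$k$ for any $k<\varepsilon m$.*

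*Proof.* The complete cake allocations with at most $c$ cuts form a compact subset of $\Pi$. In the instance of Theorem 5.1, the function $\max_{i,j}E_{ij}$ is continuous and positive on this set, so it is at least some $4\varepsilon>0$. Take the items to be $m$ consecutive intervals of length $1/m$, and multiply all valuations by $m$. The resulting instance is regular, and each allocation in question has envy at least $4\varepsilon m>4k$. ∎

Without externalities, $n-1$ cuts suffice for EF2 under monotone valuations (Bilò et al. 2022). We remark that $\varepsilon$ must depend on $c$. By Proposition 6.5 below, the envy in a regular cake instance can be made arbitrarily small by using sufficiently many cuts. Theorem 5.1 says that it need not reach zero.

## 6 Five or More Agents

In this section, $A$ consists of $m$ items and $n\ge5$. Each map in the composition of Lemma 5.3 may multiply the Lipschitz constant by a fixed factor, so combining $D$ of them has a cost exponential in $D$. We show that with five agents, $D$ functions can be combined at a cost polynomial in $D$. All three of our lower bounds follow from this.

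### 6.1 From Lipschitz Functions to Valuations

Let $G=A_5$ be the group of even permutations in $S_5$. It acts on $\mathbb R^G$ by $(g\cdot x)(a)=x(g^{-1}a)$. For $x\in\mathbb R^G$, let $\operatorname{osc}(x)=\max x-\min x$.

**Lemma 6.1.** *There are a constant $L\ge2$ and an equivariant map $\Psi:\mathbb R^G\times\mathbb R^G\to\mathbb R^G$ that is $L$-Lipschitz in the maximum norm, vanishes on pairs of constant vectors, and satisfies*
$$\operatorname{osc}\Psi(x,y)\ge\max\{\operatorname{osc}(x),\operatorname{osc}(y)\}\quad\text{for all }x,y.$$

In words, $\Psi$ merges two vectors into one so that their variations never cancel. The proof is given in Appendix A.

For $f:\Pi\to\mathbb R$, define the *spread* of $f$ at $\pi$ by
$$\operatorname{sp}(f,\pi)=\max_{\sigma\in S_5,\ g\in G}|f(g\sigma\pi)-f(\sigma\pi)|.$$
We call $\{\sigma\pi:\sigma\in S_5\}$ the *orbit* of $\pi$. The next lemma shows that two agents can force many functions to have small spread simultaneously.

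**Lemma 6.2.** *There is an absolute constant $\alpha$ with the following property. For every $k\ge1$ and all $1$-Lipschitz functions $f_1,\dots,f_D:\Pi\to\mathbb R$, there is a regular instance, with agents $3,\dots,n$ plain, such that:*

*(a) every complete EF$k$ allocation $\pi$ satisfies $|\pi_3|\ge m/n-k$ and $\operatorname{sp}(f_j,\pi)\le(2D)^\alpha k$ for all $j$;*

*(b) the answer to a value query $\pi$ depends on $f_1,\dots,f_D$ only through their values on the orbit of $\pi$.*

*Proof.* We first merge the functions into one. For $f:\Pi\to\mathbb R$, define $\hat f(\pi)\in\mathbb R^G$ by $\hat f(\pi)(g)=f(g^{-1}\pi)$, so that $\hat f(g\pi)=g\cdot\hat f(\pi)$. The *merge* of $f$ and $f'$ is
$$f''(\pi)=\Psi\big(\hat f(\pi),\hat f'(\pi)\big)(\mathrm{id}).$$
By equivariance, $\hat f''=\Psi(\hat f,\hat f')$. Hence the spread of $f''$ is everywhere at least that of $f$ and that of $f'$. Its Lipschitz constant is at most $L$ times the larger of theirs, and it vanishes on the empty allocation.

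Pad the list with zero functions to length $2^t$, where $t\ge1$ and $D\le2^t\le2D$. Merge the functions along a complete binary tree and divide the result by $L^t$. This gives a $1$-Lipschitz function $h$ that vanishes on the empty allocation and satisfies
$$\operatorname{sp}(f_j,\pi)\le(2D)^{\log L}\operatorname{sp}(h,\pi)\quad\text{for all }j\text{ and }\pi. \tag{4}$$

We now let agent 1 favor large values of $h$ and agent 2 favor small values. Set $h_1=h$, $h_2=-h$, and $\gamma=13k$. A swap with agent $j$ has *cost* $c_j=2\gamma$ if $j\in\{1,2\}$, and $c_j=\gamma$ if $j\in\{3,4,5\}$.

For $i\in\{1,2\}$, consider all finite sequences of swaps between $i$ and other agents in $\{1,\dots,5\}$, starting from $\pi$ and including the empty sequence. The *score* of a sequence is the value of $h_i$ at its final allocation minus its total cost. Let $W_i(\pi)$ be the maximum score, which exists because the costs are positive and the orbit is finite.

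Each score is a $1$-Lipschitz function of $\pi$, so $W_i$ is $1$-Lipschitz. It also vanishes on the empty allocation. Define $V_1$ and $V_2$ by (1), and let all other agents be plain. Property (b) holds by construction.

Prepending a swap to a sequence shows that $|W_i(\pi^{i\leftrightarrow j})-W_i(\pi)|\le c_j$. Moreover, if an optimal sequence for $i$ at $\pi$ begins with a swap with $j$, then deleting this swap shows that $W_i(\pi^{i\leftrightarrow j})-W_i(\pi)\ge c_j$.

Let $\pi$ be complete and EF$k$. Since agent 3 is plain, $|\pi_3|\ge\max_j|\pi_j|-k\ge m/n-k$. Suppose that an optimal sequence for some $i\in\{1,2\}$ begins with a swap with $j$. We apply (2) in two cases.

- If $j\in\{3,4,5\}$, then $E_{ij}(\pi)+E_{ji}(\pi)\ge\gamma$.
- If $j\in\{1,2\}$, then $E_{ij}(\pi)+E_{j3}(\pi)+E_{3i}(\pi)\ge2\gamma-\gamma=\gamma$.

Both cases are impossible, because each envy is at most $4k$ and $\gamma>12k$. Thus the empty sequence is optimal for both agents.

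Every $\sigma\in S_5$ is a product of at most four transpositions, and hence of at most twelve transpositions involving $i$. It follows that $h_i(\sigma\pi)\le h_i(\pi)+24\gamma$ for $i=1,2$. Therefore $\operatorname{sp}(h,\pi)\le48\gamma\le2^{10}k$. Together with (4), this gives (a) with $\alpha=\log L+10$. ∎

In each of the three theorems below, the instance comes from Lemma 6.2, so only agents 1 and 2 have externalities. We always take the constant $C$ large enough that $k\le m/(2n)$. Every complete EF$k$ allocation then satisfies $|\pi_3|\ge m/(2n)$.

### 6.2 Prescribed Lists of Allocations

**Theorem 6.3.** *There is an absolute constant $C$ such that the following holds for all $n\ge5$, $Q\ge2$, and integers $k$ with*
$$1\le k\le\frac{m}{n\,(2\log Q)^C}.$$
*For every set $\mathcal F$ of at most $Q$ complete allocations, there is a regular instance in which no member of $\mathcal F$ is EF$k$.*

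*Proof.* We use the following embedding theorem (Matoušek 2002, Section 15.7). On every metric space with $M\ge2$ points, there are $O(\log^2M)$ real-valued $1$-Lipschitz functions such that for any two points $x,y$, one of the functions differs between them by $\Omega(d(x,y)/\log M)$.

Apply this to the union of the orbits of the members of $\mathcal F$, which has at most $120Q$ points. Extend each function $f$ to a $1$-Lipschitz function on $\Pi$ by the formula $\min_x\{f(x)+d(\cdot,x)\}$. Then apply Lemma 6.2 to the resulting $D=O(\log^2Q)$ functions.

Suppose that $\pi\in\mathcal F$ is EF$k$. The even permutation $g=(3\,4\,5)$ satisfies $d(\pi,g\pi)\ge|\pi_3|\ge m/(2n)$. Some function therefore has spread $\Omega(m/(n\log Q))$ at $\pi$. For sufficiently large $C$, this exceeds $(2D)^\alpha k$, a contradiction. ∎

For example, at most $(mn)^{c+1}$ allocations of items on a line have at most $c$ cuts. For fixed $n\ge5$ and $\varepsilon>0$, a guarantee of envy-freeness up to $m^{1-\varepsilon}$ items thus requires $m^{\Omega(1)}$ cuts.

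### 6.3 Deterministic Algorithms

An adaptive algorithm does not commit to a list in advance. We therefore construct the functions while it runs.

**Theorem 6.4.** *There is an absolute constant $C$ such that the following holds for all $n\ge5$, $Q\ge2$, and integers $k$ with*
$$1\le k\le\frac{m}{n\,2^{C\sqrt{\log Q}}}.$$
*For every deterministic algorithm that makes at most $Q$ value queries, there is a regular instance on which its output is not EF$k$.*

*Proof.* We treat the output as one more query, so the queries are $x_1,\dots,x_T$ with $T\le Q+1$. Let $\bar d(x,y)=\min_{\sigma\in S_5}d(\sigma x,y)$ be the distance between orbits, which satisfies the triangle inequality. Set
$$J=\Big\lceil\sqrt{\log(Q+2)}\,\Big\rceil,\qquad B=2^J,\qquad r_\ell=\frac{m}{2n}\,10^{\ell-J}\quad(\ell\ge0).$$
Note that $B^J>T$. We maintain functions $f_{\ell,b}$ for $0\le\ell<J$ and $1\le b\le B$, all initially zero. Some queries become *centers*, and each center receives a *level* $\ell$ and a *label* $b$.

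A query $x_t$ is processed as follows.

1. If an existing center $c$, of level $\ell$ say, satisfies $\bar d(x_t,c)\le r_\ell$, go to Step 4.
2. Make $x_t$ a center. Let $\ell$ be the least level for which some label $b$ is not carried by any level-$\ell$ center within $\bar d$-distance $5r_\ell$ of $x_t$. Give $x_t$ this level and such a label.
3. Replace $f_{\ell,b}$ by $\max\{f_{\ell,b},\varphi_t\}$, where
$$\varphi_t(y)=\min\Big\{\max\{3r_\ell-d(y,x_t),\,0\},\ \min_{s<t}\bar d(y,x_s)\Big\}$$
and an empty minimum is $+\infty$.
4. Answer the query according to the instance that Lemma 6.2 associates with the current $BJ$ functions.

We first check that Step 2 never reaches level $J$. By Step 1, any two centers of level $\ell+1$ are more than $10r_\ell$ apart in $\bar d$. By Step 2, each of them has at least $B$ centers of level $\ell$ within distance $5r_\ell$. These sets of centers are disjoint. Hence there are at most $T/B^\ell$ centers of level $\ell$ at any time, and this is less than one for $\ell\ge J$.

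Next, each $\varphi_t$ is nonnegative and $1$-Lipschitz, and it vanishes on the orbits of all earlier queries. By Lemma 6.2(b), all answers agree with the instance associated with the final functions. On this instance, the algorithm outputs $\pi=x_T$.

Suppose that $\pi$ is EF$k$. Let $x_s$ be the *earliest* query with $\bar d(\pi,x_s)\le r_0$. There is a center $x_t$ with $t\le s$, of some level $\ell$ and label $b$, such that $\bar d(x_s,x_t)\le r_\ell$. Hence some allocation $\lambda$ in the orbit of $\pi$ satisfies $d(\lambda,x_t)\le2r_\ell$. By the choice of $s$, all queries before $x_t$ are at $\bar d$-distance more than $r_0$ from $\lambda$. It follows that
$$f_{\ell,b}(\lambda)\ge\varphi_t(\lambda)\ge r_0.$$

Choose $g\in G$ that moves the agent who holds $\pi_3$ in $\lambda$. Then $d(g\lambda,\lambda)\ge|\pi_3|\ge m/(2n)>5r_\ell$. Hence $d(g\lambda,x_t)>3r_\ell$, and so $\varphi_t(g\lambda)=0$. Every other center with level $\ell$ and label $b$ is at $\bar d$-distance more than $5r_\ell$ from $x_t$, and therefore more than $3r_\ell$ from $g\lambda$. Consequently, $f_{\ell,b}(g\lambda)=0$.

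We have shown that $\operatorname{sp}(f_{\ell,b},\pi)\ge r_0$. Lemma 6.2(a) now gives
$$k\ge\frac{m}{2n\cdot10^J\,(2BJ)^\alpha}=\frac{m}{n\,2^{O(\sqrt{\log Q})}},$$
which is a contradiction for sufficiently large $C$. ∎

In particular, for fixed $n\ge5$ and $\varepsilon>0$, a deterministic algorithm needs $m^{\Omega(\log m)}$ value queries to guarantee envy-freeness up to $m^{1-\varepsilon}$ items.

### 6.4 Randomized Algorithms

A standard concentration argument shows that randomization does help.

**Proposition 6.5.** *Consider $n\ge2$ agents with arbitrary valuations, and assign each item independently to a uniformly random agent. With probability at least $1-1/n$, the result is EF$k$ for $k=\lceil\sqrt{6m\ln n}\,\rceil$.*

*Proof.* Fix $i\ne j$, and let $U$ be the set of complete allocations that violate the EF$k$ condition for $(i,j)$. We may assume that $U$ is nonempty. The set $U'=\{\pi^{i\leftrightarrow j}:\pi\in U\}$ has the same probability as $U$.

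Any $\pi\in U$ and $\pi'\in U'$ differ on more than $k$ items. Otherwise, removing the items on which they differ would give an allocation $\lambda$ with both $E_{ij}(\lambda)>0$ and $E_{ij}(\lambda^{i\leftrightarrow j})>0$, although these two numbers sum to zero.

Let $Z$ be the least number of items that must be reassigned to reach $U$. Then $Z=0$ on $U$ and $Z>k$ on $U'$. On one of these two sets, $Z$ deviates from its mean by at least $k/2$ in a fixed direction. The bounded differences inequality (McDiarmid 1989) gives $\Pr[U]\le e^{-k^2/(2m)}\le n^{-3}$. A union bound over all pairs finishes the proof. ∎

We now show that a limited number of rounds does not yield a substantial improvement. An algorithm works in $R$ *rounds* if it submits its queries in $R$ batches, each depending only on its random coins and the answers to earlier batches.

**Theorem 6.6.** *There is an absolute constant $C$ such that the following holds for all $n\ge5$, $Q\ge2$, $R\ge1$, and integers $k$ with*
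$$1\le k\le\frac{\sqrt{m/n}}{(2R\log Q)^C}.$$
*For every randomized algorithm that makes at most $Q$ value queries in $R$ rounds, there is a regular instance on which its output is EF$k$ with probability at most $1/4$.*

*Proof.* Let $\theta=\sqrt{m/n}/8$, which is at least $1$ if $C\ge3$. Set $b=\lceil\log(4Q+4)\rceil$ and $D=(R+1)b$. Draw independent uniform sign vectors $\xi_1,\dots,\xi_D\in\{-1,1\}^A$. Let $q_j(\pi)$ be
$$\sum_{a\in\pi_1}\xi_j(a)-\sum_{a\in\pi_2}\xi_j(a),$$
truncated to $[-\theta,\theta]$, and let $s_j(\pi)=\max_{\sigma\in S_5}|q_j(\sigma\pi)|/\theta$. Let $s_0(\pi)$ be $2-(4n/m)\max_{i\le5}|\pi_i|$, truncated to $[0,1]$.

The functions $s_0,\dots,s_D$ take values in $[0,1]$, are constant on orbits, and are $(1/\theta)$-Lipschitz. Hence
$$f_j=\tfrac12\,q_j\cdot\Big(1-\max_{0\le i<j}s_i\Big)$$
is $1$-Lipschitz for $j=1,\dots,D$. We run the algorithm on the random instance that Lemma 6.2 associates with these functions.

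Consider a fixed allocation $\pi$ with $s_0(\pi)<1$. One of its first five bundles has more than $m/(4n)=16\theta^2$ items. Choose $\sigma$ that gives this bundle to agent 1. Before truncation, $q_j(\sigma\pi)$ is a sum of $M\ge16\theta^2$ independent signs. Such a sum takes each value with probability at most $M^{-1/2}$, and it has at most $\theta+1\le2\theta$ possible values in $(-\theta,\theta)$. Thus $s_j(\pi)=1$ with probability at least $1/2$, independently for $j=1,\dots,D$.

Treat the output as a query in round $R+1$. Call a query $\pi$ in round $t$ *safe* if $s_i(\pi)=1$ for some $0\le i\le tb$. For a safe query, every $f_j$ with $j>tb$ vanishes on its orbit. By Lemma 6.2(b), the answer is then determined by $\xi_1,\dots,\xi_{tb}$.

By induction, the coins and $\xi_1,\dots,\xi_{(t-1)b}$ determine whether all queries before round $t$ are safe. If they are, the same data also determine the queries of round $t$. Conditionally on these data, each such query is unsafe with probability at most $2^{-b}$. Hence all queries, including the output, are safe with probability at least $1-(Q+1)2^{-b}\ge3/4$.

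Suppose that the output $\pi$ is safe and EF$k$. Then $|\pi_3|\ge m/(2n)$, so $s_0(\pi)=0$. Let $j\ge1$ be the least index with $s_j(\pi)\ge1/2$. Some allocation in the orbit of $\pi$ satisfies $|f_j|\ge\theta/8$, and the even permutation $(1\,2)(3\,4)$ reverses the sign of $f_j$. Thus $\operatorname{sp}(f_j,\pi)\ge\theta/4$.

Since $D=O(R\log Q)$, this contradicts Lemma 6.2(a) for sufficiently large $C$. The algorithm therefore succeeds with probability at most $1/4$ on the random instance, and hence on some fixed instance. ∎

## 7 Conclusion

We showed that two guarantees which hold under non-additivity alone fail when externalities are added. Complete envy-free cake divisions need not exist for three or more agents. For a fixed number of at least five agents, the best EF$k$ guarantee of a deterministic algorithm with polynomially many value queries rises from one item to $m^{1-o(1)}$ items.

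We have not determined whether, for $n\ge5$, an EF$k$ allocation always exists with $k$ depending only on $n$. A negative answer would follow if the factor $(2D)^\alpha$ in Lemma 6.2 could be reduced to $o(\sqrt D)$, by taking the functions $f_j$ to be the signed sums given by the rows of a Hadamard matrix. It would also be interesting to remove the bound on the number of rounds in Theorem 6.6, and to determine the query complexity for three and four agents, where our merging lemma is not available.

## A Proof of Lemma 6.1

A complex is *acyclic* if it has the integral homology of a point. We write $X^H$ for the set of points of $X$ fixed by a group $H$. We use two published facts.

**Fact A.1** (Floyd and Richardson 1959; see also Oliver and Segev 2002). *Take the complete graph on $\{1,\dots,5\}$, and attach a disk along each of the six pentagons in the $A_5$-orbit of the cycle $12345$. The resulting two-dimensional complex $X$ is acyclic.*

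**Fact A.2** (Oliver and Segev 2002, Theorem 4.1). *If a finite solvable group $H$ acts simplicially on a finite acyclic two-dimensional complex, then its fixed set is acyclic, and in particular nonempty.*

*Proof of Lemma 6.1.* The group $G=A_5$ acts on $X$. The stabilizers of a vertex, an edge, and a pentagon have orders 12, 6, and 10, respectively. Replace $X$ by its barycentric subdivision. Its vertices are of these three kinds, and each simplex has at most one vertex of each kind.

Let $Y=X*X$ be the join of two copies of $X$, with $G$ acting on both. Every proper subgroup $H$ of $A_5$ is solvable, so $X^H$ is acyclic. The join of two acyclic complexes is acyclic and simply connected. Hence $Y^H=X^H*X^H$ is contractible for every proper subgroup $H$.

Let $U\subset\mathbb R^G$ be the subspace of vectors with coordinate sum zero. Let $S(U)$ and $S(U\oplus U)$ denote the Euclidean unit spheres. We construct continuous equivariant maps
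$$S(U\oplus U)\longrightarrow Y\longrightarrow S(U).$$

For the first map, choose an invariant triangulation of $S(U\oplus U)$ in which the stabilizer of each simplex fixes it pointwise. The barycentric subdivision of the boundary of an invariant polytope has this property. No nonzero vector of $U\oplus U$ is fixed by $G$, so all stabilizers are proper subgroups.

We define the map on one orbit of simplices at a time, in order of dimension. Consider a simplex with stabilizer $H$. By equivariance, its boundary is already mapped into $Y^H$. Since $Y^H$ is contractible, the map extends over the simplex with values in $Y^H$. We then extend it to the orbit of the simplex by equivariance.

For the second map, fix a representative of each orbit of vertices of $Y$. For a vertex $v$ with representative $v_0$, let $\chi_v\in\mathbb R^G$ be the indicator vector of $\{g\in G:gv_0=v\}$. Then $\chi_{gv}=g\cdot\chi_v$. Extend $\chi$ affinely over the simplices.

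A simplex of $Y$ has at most two vertices of each kind. Every vector in the image of $\chi$ is therefore nonzero and has at most
$$2(12+6+10)=56<60=|G|$$
nonzero coordinates, so it is not constant. Subtracting its mean and normalizing gives the map $Y\to S(U)$.

Let $\Psi_0:S(U\oplus U)\to S(U)$ be the composition of the two maps. By the Stone–Weierstrass theorem, some polynomial map $p$ with values in $U$ is within distance $1/2$ of $\Psi_0$ everywhere on the sphere. The average
$$\Psi_1(x)=\frac1{|G|}\sum_{g\in G}g^{-1}p(gx)$$
is equivariant, Lipschitz, and also within distance $1/2$ of $\Psi_0$. Extend it to $U\oplus U$ by setting $\Psi_1(tx)=t\Psi_1(x)$ for $t\ge0$. The extension is Lipschitz and satisfies $\|\Psi_1(x)\|\ge\|x\|/2$.

Finally, $\operatorname{osc}$ is a norm on the finite-dimensional space $U$, and it does not change when a constant vector is added. We obtain $\Psi$ by projecting both arguments onto $U$, applying $\Psi_1$, and multiplying by a sufficiently large constant. ∎
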